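# Minimax-optimal Semantic-driven Phoneme Discovery from Word Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Word labels can reveal the phonemes of a language, because different phonemes are spread differently over the vocabulary. Wang et al. (2022) gave a guarantee for this task that requires equally likely phonemes and a sample size of order $\Delta^{-4}$, where $\Delta$ is the smallest Jensen–Shannon divergence between the word distributions of two phonemes. We determine the optimal sample size up to universal constants. Using only two of their four assumptions, we reduce $\Delta^{-4}$ to $\Delta^{-1}$ and prove a lower bound that matches in every parameter. We then remove all modeling assumptions on the word distributions and again obtain matching bounds. These are sublinear in the vocabulary size, so the inventory can be found exactly before most words have been heard. One method, the matched-pair quantizer, attains both rates.

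## 1 Introduction

For a language with no writing system, phonetic transcription is expensive, while recordings labeled by word are comparatively easy to collect. Wang et al. (2022) proposed learning the phoneme inventory from such labels, starting from the following definition.

**Definition 1.** *(Statistical phonemes; Wang et al., 2022) Let $X$ be a speech segment and $Y$ the word containing it. Segments $x$ and $x'$ belong to the same phoneme exactly when $P_{Y|X=x}=P_{Y|X=x'}$.*

Their information quantizer (IQ) fits a word posterior and quantizes it into $K$ codes. Their main theorem assumes bounded density ratios, a log-Lipschitz model, realizability and a uniform phoneme prior. It states that IQ finds the inventory exactly, with probability $1-\delta$, from

$$O\!\left(\frac{\log(1/\delta)}{\min\{\epsilon^{*2},\ \log\frac K{K-1}\}}\right)$$

examples, where $\epsilon^*$ scales as $\Delta^2$. This leaves open how many labels are really needed, what happens when some phonemes are rare, and whether the word posterior has to be learned at all.

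We make three contributions. (1) For log-Lipschitz realizable models and arbitrary priors, we find the minimax sample size up to universal constants (Theorems 1 and 3a). (2) We do the same when only a class of candidate inventories is given and the word distributions are unrestricted (Theorems 2 and 3b). Here IQ can need polynomially more data than our method. (3) We prove a $\Delta^{-1}$ rate for IQ itself, up to a logarithm and without the uniform prior (Theorem 4). The proof avoids an invalid step in the original argument.

## 2 Related works

The closest work is Wang et al. (2022), whose problem and error measure we adopt. Fast and exponential rates under a margin condition are classical in supervised classification (Massart and Nédélec, 2006; Audibert and Tsybakov, 2007). Wu et al. (2023) show that a Hellinger gap governs online learning from noisy labels, when each class emits from a specified set of distributions and these sets are separated. In our second model no such sets are given. Jedra et al. (2023) decode latent states of block MDPs with finitely many contexts. Kumar et al. (2025, 2026) cluster finitely many distributions, each of which can be sampled, under total variation separation and with sublinear dependence on the alphabet. We instead learn a map on an arbitrary segment space from passive data, where a segment may never recur and $K$ may grow.

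Several of our tools come from distribution testing. The exponents $2/3$ and $3/4$ below occur in Hellinger closeness testing (Diakonikolas and Kane, 2016; Daskalakis et al., 2018) and in mutual information testing (Seyfried et al., 2025). High-confidence testing in total variation is treated by Diakonikolas et al. (2021) and Gerber et al. (2023). From the latter we take the idea of learning a separating statistic on half the data and controlling both its signal and its variance. Normalizing by observed counts follows Chan et al. (2014). Hiding informative light symbols among heavy ones is the standard lower-bound device in this literature, as in Diakonikolas and Kane (2016).

Estimation through pairwise tests goes back to Le Cam and Birgé (see Birgé, 2006), and self-normalized symmetric sums to Efron (1969). Our analysis of IQ begins with the usual likelihood argument (Wong and Shen, 1995; Zhang, 2006). To our knowledge, the new parts are a reduction from inventory discovery to matched pairs that loses no factor of $K$, and the two resulting minimax rates.

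## 3 Semantic-driven Phoneme Discovery

### 3.1 Notation

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. The vocabulary $\mathbb Y$ has $V$ words, $Pf=\sum_yP(y)f(y)$, and $0/0=0$. Put

$$H^2(P,Q)=\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2,\qquad D_\triangle(P,Q)=\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)}.$$

The Hellinger distance $H$ is a metric. We use the known comparisons (Topsøe, 2000; Yang and Barron, 1998)

$$D_{\rm JS}\le H^2\le D_\triangle\le4D_{\rm JS},\qquad H^2\le D_{\rm KL}(P\|Q)\le\Big(2+\log\max_y\tfrac{P(y)}{Q(y)}\Big)H^2.\tag{1}$$

Also, for $0\le u\le 1$,

$$e^{-u}Q\le P\le e^uQ\quad\Longrightarrow\quad |P-Q|\le2uQ\ \text{ and }\ H(P,Q)\le u.\tag{2}$$

### 3.2 Problem Formulation

A *language* consists of a segment distribution $P_X$, an assignment $z:\mathbb X\to[K]$ with $K\ge2$ known, and word distributions $W_1,\dots,W_K$ such that $P_{Y|X=x}=W_{z(x)}$.

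**Definition 2.** *A language is $(p,\Delta)$-regular if $\mathbb P\{z(X)=k\}\ge p>0$ for all $k$ and $D_{\rm JS}(W_j\|W_k)\ge\Delta>0$ for all $j\ne k$.*

Every language whose phonemes have positive probability is regular for some $p$ and $\Delta$. The uniform prior is the case $p=1/K$.

The learner sees $n$ independent pairs $(x_i,y_i)$ and returns $\hat z:\mathbb X\to[K]$. Its token error rate is

$$P_{\rm TER}(\hat z)=\min_\pi\mathbb P\{z(X)\ne\pi(\hat z(X))\},$$

where $\pi$ ranges over permutations. *Exact discovery* means $P_{\rm TER}(\hat z)=0$. For a finite class $\mathcal H$ of assignments, define the *resolution*

$$\kappa=\min\big(\{p\}\cup\{P_{\rm TER}(h):h\in\mathcal H,\ P_{\rm TER}(h)>0\}\big)>0.$$

An output from $\mathcal H$ with error below $\kappa$ achieves exact discovery.

We consider two kinds of prior knowledge. Each is used without the other.

**Assumption 1.** *(smooth posterior model) The learner knows a family $P^\theta_x$ of word distributions, with $\Theta$ inside a ball of radius $R$ in $\mathbb R^d$. It satisfies $P^\theta_x(y)\le e^{\rho\|\theta-\theta'\|}P^{\theta'}_x(y)$ for all $\theta,\theta',x,y$. Some $\theta^*\in\Theta$ has $P^{\theta^*}_x=W_{z(x)}$ for all $x$.*

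This combines Assumptions 2 and 3 of Wang et al. with the boundedness of $\Theta$ used in their proof.

**Assumption 2.** *(candidate inventories only) The learner knows a class $\mathcal H$ of $N\ge K$ assignments that contains $z$. The distributions $W_k$ are unrestricted.*

## 4 Matched-pair Quantizer

### 4.1 Phoneme inventory discovery with MPQ

The matched-pair quantizer (MPQ) works with a finite list. Each entry is an assignment $g$ together with *witnesses* $f^g_{jk}:\mathbb Y\to[-1,1]$, one for each $j<k$. The witness $f^g_{jk}$ is meant to be larger on the words of class $j$ than on those of class $k$.

An entry $g$ challenges an entry $h$ in three steps.

1. Join examples $i,i'$ if $h(x_i)=h(x_{i'})$ and $g(x_i)\ne g(x_{i'})$. Choose a maximum matching of this graph without looking at the words.
2. For each matched pair, ordered so that $g(x_i)=j<k=g(x_{i'})$, set $U=f^g_{jk}(y_i)-f^g_{jk}(y_{i'})$.
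3. Compute $T(h,g)=\sum U\big/\sqrt{\sum U^2}$, with sums over matched pairs.

MPQ returns an assignment $h$ minimizing $\max_gT(h,g)$.

### 4.2 Training

**Model witnesses (Assumption 1).** Let $\Theta_\Delta$ consist of the $\theta$ for which $x\mapsto P^\theta_x$ takes exactly $K$ values $Q_1,\dots,Q_K$, with pairwise JS divergence at least $\Delta$. Take a maximal subset of $\Theta_\Delta$ whose pairwise distances exceed $\sqrt\Delta/(8\rho)$. Each member contributes its partition of $\mathbb X$ and the witnesses

$$f_{jk}=\frac{Q_j-Q_k}{Q_j+Q_k}.$$

Let $\mathcal H$ be the resulting class of assignments. All $n$ examples are used for the challenges.

**Count witnesses (Assumption 2).** Reserve the first $\lfloor n/2\rfloor$ examples. For $g\in\mathcal H$, let $2m_g$ be the smallest number of reserved examples in any of its $K$ classes. For each class $k$, draw an independent $\mathrm{Poi}(m_g)$ number, truncate it at $2m_g$, and take that many reserved examples of the class in order. Let $a_k(y)$ count the word $y$ among them, and set

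$$f^g_{jk}=\frac{a_j-a_k}{a_j+a_k}.$$

The unreserved examples are used for the challenges. This version needs no knowledge of $p$, $\Delta$, the target error or the confidence level.

### 4.3 Theoretical Guarantee

Throughout, the language is $(p,\Delta)$-regular, $0<\epsilon\le p$ and $0<\delta\le1/8$. All proofs are in Appendix A.

**Theorem 1.** *Under Assumption 1, MPQ with model witnesses has $P_{\rm TER}<\epsilon$ with probability at least $1-\delta$ whenever $n\ge Cn_1$, where*

$$n_1=\frac{d\log(2+\rho R/\sqrt\Delta)+\log(1/\delta)}{\epsilon\,\Delta}.$$

*Taking $\epsilon=\kappa$ gives exact discovery.*

**Theorem 2.** *Under Assumption 2, put $M=\log(N/\delta)/\epsilon$ and $A=V/p$. MPQ with count witnesses has $P_{\rm TER}<\epsilon$ with probability at least $1-\delta$ whenever $n\ge Cn_2$, where*

$$n_2=\frac M\Delta+\min\left\{\frac{A^{3/4}M^{1/4}}{\Delta},\ \frac{A^{2/3}M^{1/3}}{\Delta^{4/3}}\right\}.$$

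*Taking $\epsilon=\kappa$ gives exact discovery.*

Neither bound can be improved by more than a constant factor.

**Theorem 3.** *Let $K\ge3$ and $p\le1/K$, or let $K=2$ and $p=1/2$. Let $\epsilon\le p/2$ and $\Delta\le1/8$.*

*(a) If $V\ge K$, $d\ge1$ and $\rho R\ge12\sqrt\Delta$, there is a model as in Assumption 1 for which every learner needs $n\ge cn_1$.*

*(b) If $V\ge2K$ and $N\ge K$, there is a class as in Assumption 2 for which every learner needs $n\ge cn_2$.*

*Here the learner must achieve $P_{\rm TER}<\epsilon$ with probability at least $1-\delta$ on every $(p,\Delta)$-regular language satisfying the assumption. It may be randomized and may know $P_X$. The hard languages have $\kappa=2\epsilon$, so the bounds are also tight for exact discovery.*

The intuition is as follows. If $h$ is correct, two matched segments are instances of one phoneme, so $U$ is symmetric however poor the challenger's witnesses are. If $h$ has error $\epsilon$, the true inventory finds of order $n\epsilon$ pairs that $h$ wrongly groups together. A model witness extracts evidence of order $\Delta$ from each pair. A count witness trained on $m$ examples per phoneme extracts evidence of order

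$$\Phi(m)=\min\left\{\Delta,\ \frac{m^3\Delta^4}{V^2\min(m,V)}\right\}.$$

Theorem 2 results from solving $n\epsilon\,\Phi(np)\ge C\log(N/\delta)$.

Finally, we return to IQ. For $\lambda>0$ it minimizes

$$-\frac1n\sum_i\log P^\theta_{x_i}(y_i)+\frac\lambda n\sum_iD_{\rm KL}\big(P^\theta_{x_i}\,\|\,q(P^\theta_{x_i})\big)$$

over $\theta$ and admissible codebooks $(Q_1,\dots,Q_K)$. Here $q(P)$ is a code minimizing $D_{\rm KL}(P\|Q_k)$, and $\hat z(x)$ is the index of $\hat q(P_x^{\hat\theta})$. For this estimator we keep the bounded-ratio condition of Wang et al.

**Assumption 3.** *(bounded ratios) The true codebook is admissible. For all $\theta$, $x$ and admissible $q$, both $P=P_x^\theta$ and $P=q(P_x^\theta)$ satisfy $e^{C_l}P\le W_{z(x)}\le e^{C_u}P$.*

Put $b=2+C_u-C_l$, $\tau=\Delta/(25b)$ and $\phi_\theta(x)=H^2(P^\theta_x,W_{z(x)})$. With $\inf\emptyset=\infty$, define

$$\kappa_{\rm IQ}=\inf\big\{\mathbb E\phi_\theta(X)/\tau:\ \theta\in\Theta,\ \mathbb P\{\phi_\theta(X)>\tau\}>0\big\}.$$

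**Theorem 4.** *Under Assumptions 1 and 3, $\kappa_{\rm IQ}>0$. If*

$$n\ge Cb\Big(1+\frac1\lambda\Big)\frac{d\log(2+\rho Rn)+\log(K/\delta)}{\epsilon\,\Delta},$$

*then with probability at least $1-\delta$ every empirical minimizer has $P_{\rm TER}<\epsilon$. If also $\epsilon\le\kappa_{\rm IQ}$, it has $P_{\rm TER}=0$ on the same event.*

## 5 Analysis

**A resolution parameter is unavoidable.** The bound of Wang et al. displays nothing like $\kappa$. However, Theorem 3a with $K=V=2$ uses a uniform prior and word probabilities in $[1/4,3/4]$. It meets all four of their assumptions when the codes lie in the same range. Only $P_X$ changes with $\epsilon$, and the required sample size grows as $1/\epsilon$. Their hidden constant must therefore depend on $P_X$.

In their proof, this dependence enters through their Lemma 2. That lemma asserts that the mean KL divergence between the model and the truth is at least $\gamma_0\|\theta-\theta^*\|$ for some $\gamma_0>0$. By (1) and (2), the divergence is at most $3\rho^2s^2$ at distance $s\le1/\rho$ from any optimal parameter. So the lemma fails whenever non-optimal parameters come arbitrarily close to optimal ones.

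Theorem 4 does not use that lemma. If one grants the consequence they draw from it, $\sup_xD_{\rm KL}(W_{z(x)}\|P_x^\theta)\le(\rho/\gamma_0)\,\mathbb ED_{\rm KL}(W_{z(X)}\|P_X^\theta)$, then (1) gives $\kappa_{\rm IQ}\ge\gamma_0/(\rho b)$. Under their premise, therefore, $\kappa_{\rm IQ}$ conceals no further power of $\Delta$.

**IQ can be polynomially suboptimal.** Under Assumption 2, the natural posterior model for IQ is $x\mapsto Q_{h(x)}$, with $h\in\mathcal H$ and unrestricted $Q_k$ and codebooks.

**Proposition 1.** *For $K=N=2$ and every even $V$, there is a $(1/3,\log2)$-regular language with the following properties. If $n\to\infty$ and $n/V\to0$, then IQ has $P_{\rm TER}=1/2$ with probability tending to one. For any fixed $\delta$, MPQ achieves exact discovery from $O(V^{2/3})$ examples.*

**Limitation.** These results concern sample size, and we report no experiments. MPQ enumerates its list, which may be exponentially long in $d$. Like the original guarantee, ours assume correct segmentation, independent examples and known $K$. We do not determine the minimax rate for target errors larger than $p$, or for two phonemes with a very unequal prior.

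## 6 Conclusion

Under a smooth posterior model, the optimal number of word labels for phoneme discovery scales inversely with the JS separation and with the resolution, and a uniform prior is unnecessary. Without such a model, the additional cost is sublinear in the vocabulary size. Testing candidate inventories on matched pairs is optimal in both settings. An efficient algorithm with the same guarantees remains to be found.

## A Proofs of Theoretical Results

We use two standard facts. First, a binomial or Poisson variable of mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. For $\mu'\ge\mu$, it is at least $2\mu'$ with probability at most $e^{-\mu'/3}$. Second, an $r$-separated subset of a ball of radius $R$ in $\mathbb R^d$ has at most $(1+2R/r)^d$ points, and the ball contains such a subset with at least $(R/r)^d$ points.

### A.1 Selection by matched pairs

We first show that a wrong inventory creates many disjoint pairs, with no loss in $K$.

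**Lemma 1.** *Let $h:\mathbb X\to[K]$ have $P_{\rm TER}(h)\ge\epsilon$, where $\epsilon\le p$. Among $2u$ independent segments, join those with equal $h$ and different $z$. With probability at least $1-2e^{-u\epsilon/32}$, this graph has a matching of size at least $u\epsilon/8$.*

*Proof.* Let $\omega(x)=\mathbb P\{h(X)=h(x),\,z(X)\ne z(x)\}$ and $G=\{x:\omega(x)\ge\epsilon/4\}$. We claim that $P_X(G)\ge\epsilon/2$. Suppose otherwise.

Call a class of $h$ *mixed* if it contains points $x,x'\notin G$ of different phonemes. Every point of such a class differs in phoneme from $x$ or from $x'$. Its mass is thus at most $\omega(x)+\omega(x')<\epsilon/2$. Say that phoneme $k$ *owns* a class if the part of that class outside $G$ is nonempty and lies in phoneme $k$.

Suppose exactly $t$ phonemes own no class. At least $K-t$ classes are owned, so at most $t$ are mixed. Those $t$ phonemes lie in the union of $G$ and the mixed classes. Hence

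$$t\epsilon\le tp<\epsilon/2+t\epsilon/2,$$

which forces $t=0$. Ownership is then a bijection, and $h$ agrees with $z$ outside $G$ up to a permutation. This contradicts $P_{\rm TER}(h)\ge\epsilon$ and proves the claim.

Except with probability $e^{-u\epsilon/16}$, at least $u\epsilon/4$ of the first $u$ segments lie in $G$. Reveal the other $u$ segments in turn, matching each to an unmatched one of these whenever possible. While an unmatched one remains, each step succeeds with conditional probability at least $\epsilon/4$. The matching size therefore stochastically dominates $\min\{u\epsilon/4,\mathrm{Bin}(u,\epsilon/4)\}$. The binomial lower-tail bound finishes the proof. □

For distributions $P,Q$ and $f:\mathbb Y\to[-1,1]$, write $S(f)=Pf-Qf$ and $J(f)=Pf^2+Qf^2$.

**Definition 3.** *For $0<\eta\le1/4$ and $\gamma>0$, the function $f$ is an $(\eta,\gamma)$-witness for $(P,Q)$ if $16\eta J(f)\le S(f)$ and $\eta S(f)\ge2\gamma$.*

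Since $S(f)\le2$, necessarily $\gamma\le1/4$.

**Lemma 2.** *Fix a list of $N'$ entries. Suppose one entry has assignment $z$, up to relabeling, and each of its functions $f_{jk}$ is an $(\eta,\gamma)$-witness for $(W_j,W_k)$. Given $n'\ge C\log(N'/\delta)/(\epsilon\gamma)$ fresh examples, MPQ has $P_{\rm TER}<\epsilon$ with probability at least $1-\delta/2$.*

*Proof.* Denote that entry by $z$. Put $\ell=\log(8N'/\delta)$ and $t=\sqrt{2\ell}$. Conditioning on the segments fixes all the matchings.

In $T(z,g)$, the two words of each pair are independent and identically distributed, and the pairs are disjoint. So the variables $U$ are independent and symmetric. Given their absolute values, Hoeffding's inequality yields $\mathbb P\{T(z,g)>t\}\le e^{-t^2/2}$. Thus $\max_gT(z,g)\le t$ except with probability $\delta/8$.

Now fix $h$ with $P_{\rm TER}(h)\ge\epsilon$ and consider $T(h,z)$. Each pair has $|U|\le2$, $\mathbb EU=S$ and $\mathbb EU^2\le2J$, where $S,J$ belong to the witness used for that pair. The inequality $e^{-v+v^2}\le1-v+4v^2$ holds for $|v|\le1/2$, so

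$$\mathbb Ee^{-\eta U+\eta^2U^2}\le1-\eta S+8\eta^2J\le1-\eta S/2\le e^{-\gamma}.$$

If $T(h,z)\le t$, then

$$\eta\sum U-\eta^2\sum U^2\le t\eta\sqrt{\textstyle\sum U^2}-\eta^2\sum U^2\le t^2/4.$$

With $s$ matched pairs, Markov's inequality bounds the probability of this event by $e^{\ell/2-\gamma s}$. Apply Lemma 1 and take a union bound over $h$. The probability that some such $h$ has $T(h,z)\le t$ is at most

$$N'\big(2e^{-cn'\epsilon}+e^{\ell/2-c\gamma n'\epsilon}\big)\le3\delta/8.$$

Outside the two failure events, every such $h$ has a larger maximal score than $z$ and is not selected. □

### A.2 Discovery guarantees for MPQ

*Proof of Theorem 1.* The list has at most $(1+16\rho R/\sqrt\Delta)^d$ entries. Since $\theta^*\in\Theta_\Delta$, some listed $\theta$ satisfies $\rho\|\theta-\theta^*\|\le u:=\sqrt\Delta/8$. By (2), $H(P_x^\theta,P_x^{\theta^*})\le u$ for all $x$.

If two segments have equal posteriors under one of these parameters, their posteriors under the other are within Hellinger distance $2u<\sqrt\Delta$. By (1) and the definition of $\Theta_\Delta$, they are equal there too. So $\theta$ induces the true partition, and after relabeling $|W_k-Q_k|\le2uQ_k$.

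Fix $j<k$, and put $f=f_{jk}$ and $D=D_\triangle(Q_j,Q_k)\ge\Delta$. Then $Q_jf-Q_kf=Q_jf^2+Q_kf^2=D$. For the pair $(W_j,W_k)$, Cauchy–Schwarz gives

$$S(f)\ge D-2u\,(Q_j|f|+Q_k|f|)\ge D-2u\sqrt{2D}\ge D/2.$$

Also $J(f)\le(1+2u)D\le4S(f)$. Thus $f$ is a $(1/64,\Delta/256)$-witness, and Lemma 2 applies. □

The next lemma shows that counts give a useful witness even when they are far too sparse to estimate the distributions.

**Lemma 3.** *Let $D_\triangle(P,Q)\ge\Delta$ with $\Delta\le1$, and let $m>0$. Let $a(y)\sim\mathrm{Poi}(mP(y))$ and $a'(y)\sim\mathrm{Poi}(mQ(y))$ all be independent. There is an $\eta$, depending only on $m,V,\Delta$, such that $f=(a-a')/(a+a')$ is an $(\eta,c\Phi(m))$-witness for $(P,Q)$ with probability at least $1-3e^{-cm\Phi(m)}$.*

*Proof.* Discard words with $P(y)+Q(y)=0$. Put

$$s_y=m(P(y)+Q(y)),\qquad r_y=\frac{P(y)-Q(y)}{P(y)+Q(y)},\qquad w=\min(m,V).$$

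The total count $t_y=a(y)+a'(y)$ is $\mathrm{Poi}(s_y)$. Given $t_y\ge1$, the value $f(y)$ is an average of $t_y$ independent signs of mean $r_y$. Hence $\mathbb Ef(y)=r_y(1-e^{-s_y})$.

*Mean signal.* Let $v_y=s_yr_y^2\le s_y$, so that $\sum_y v_y\ge m\Delta$. By $1-e^{-s}\ge s/(1+s)$ and Cauchy–Schwarz,

$$\mu:=m\,\mathbb ES(f)=\sum_yv_y(1-e^{-s_y})\ge\sum_y\frac{v_y^2}{1+v_y}\ge\frac{(m\Delta)^2}{V+m\Delta}=:\mu_0.$$

*Fluctuations.* Let $\xi_y=f(y)-\mathbb Ef(y)$. These variables are independent. For $s_y>1$ and $0\le v\le2$, splitting on the event $t_y<s_y/2$ gives

$$\mathbb P\{|f(y)-r_y|>v\}\le e^{-s_y/8}+2e^{-s_yv^2/4}\le3e^{-s_yv^2/32}.$$

For $v>2$ the probability is zero. For $s_y\le1$ we simply use $|\xi_y|\le2$. The equivalence of sub-Gaussian conditions and centering (Vershynin, 2018, Sections 2.5–2.6) then give

$$\mathbb E\exp\big(\max(1,s_y)\,\xi_y^2/C\big)\le2.\tag{3}$$

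So $mS(f)-\mu=\sum_y s_yr_y\xi_y$ is sub-Gaussian with variance proxy at most $C\sum_y v_y\min(1,s_y)\le C\mu$. Therefore $mS(f)\ge\mu/2$ except with probability $2e^{-c\mu}$.

Jensen's inequality turns (3) into $\mathbb E\exp(s_y\xi_y^2/C)\le2^{\min(1,s_y)}$. Since $\sum_y\min(1,s_y)\le2w$, Markov's inequality gives $\sum_y s_y\xi_y^2\le C(2w+\mu)$ except with probability $e^{-\mu}$. Also $\sum_y s_y(\mathbb Ef(y))^2\le\mu$. On this event,

$$mJ(f)=\sum_y s_yf(y)^2\le C_0(\mu+w)$$

for a universal $C_0\ge1$.

*Choice of $\eta$.* Take $\eta=\min\{1,\mu_0/w\}/(64C_0)$. On the two events above,

$$16\eta\,mJ(f)\le\frac{\mu+\mu_0}4\le mS(f),\qquad \eta\,mS(f)\ge c\,\mu_0\min\{1,\mu_0/w\}.$$

If $m\Delta\ge V$, then $\mu_0\ge m\Delta/2\ge w/2$. Otherwise $(m\Delta)^2/(2V)\le\mu_0\le m\Delta\le w$. In both cases

$$\mu\ge\mu_0\min\{1,\mu_0/w\}\ge m\Phi(m)/4.$$

This gives both the witness parameter and the failure probability. □

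*Proof of Theorem 2.* Put $L=\log(N/\delta)$. Direct substitution gives

$$n\epsilon\,\frac{(np)^3\Delta^4}{V^2\min(np,V)}=L\max\left\{\frac{n^4\Delta^4}{MA^3},\ \frac{n^3\Delta^4}{MA^2}\right\}.\tag{4}$$

So $n\ge Cn_2$ with $C\ge1$ implies $n\epsilon\,\Phi(np)\ge CL$.

Except with probability $Ke^{-np/24}$, every phoneme has at least $np/6$ reserved examples, and then $m:=m_z\ge np/12$. Condition on reserved segments with this property. The words within phoneme $k$ are independent draws from $W_k$. Except with probability $Ke^{-m/3}$, no truncation occurs, so the counts can be coupled to equal independent Poisson counts.

The function $\Phi$ is nondecreasing, and $\Phi(np/12)\ge\Phi(np)/12^3$. By Lemma 3, the functions $f^z_{jk}$ are therefore $(\eta,c\Phi(np))$-witnesses with a common $\eta$, except with further probability $3K^2e^{-cnp\Phi(np)}$.

Since $p\ge\epsilon$, $\Phi\le1$ and $K\le N$, these three probabilities sum to at most $\delta/2$ when $C$ is large. Condition on the list and apply Lemma 2 to the unreserved examples. □

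### A.3 Lower bounds

The following standard form of Fano's inequality handles $N$ and $\delta$ together.

**Lemma 4.** *Suppose a rule identifies each of $N\ge2$ distributions $\mathbb P_\sigma$ with error probability at most $\delta'\le1/4$. Then $\max_{\sigma,\sigma'}D_{\rm KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\ge\frac16\log(N/\delta')$.*

*Proof.* Fix $\sigma'$. Some $\sigma\ne\sigma'$ is returned with probability at most $\delta'/(N-1)$ under $\mathbb P_{\sigma'}$. It is returned with probability at least $3/4$ under $\mathbb P_\sigma$. By data processing, the divergence is at least

$$\tfrac34\log\tfrac{N-1}{\delta'}-\log2\ \ge\ \tfrac14\log\tfrac{N-1}{\delta'}\ \ge\ \tfrac16\log\tfrac N{\delta'}.\qquad\square$$

*Proof of Theorem 3.* **Inventories.** Given $N\ge2$, take $N$ rows $\sigma\in\{\pm1\}^D$ of a Hadamard matrix of order $D\ge N$. Any two differ in exactly half their coordinates. Set $\sigma_0=1$.

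Create segments $(i,\nu)$ for $0\le i\le D$ and $\nu=\pm1$. Each has mass $p-2\epsilon$ if $i=0$ and mass $2\epsilon/D$ otherwise. Assign them to two phonemes, named $+1$ and $-1$, by

$$z_\sigma(i,\nu)=\nu\sigma_i.$$

Both phonemes have mass $p$. If $K\ge3$, each remaining phoneme is a single segment of mass $(1-2p)/(K-2)\ge p$ that always emits its own private word.

Two of these assignments disagree on mass $2\epsilon$. Exchanging the labels $\pm1$ gives disagreement $2p-2\epsilon\ge2\epsilon$, and moving any other label gives at least $p\ge2\epsilon$. So $\kappa=2\epsilon$. By the triangle inequality, any output with error below $\epsilon$ identifies $\sigma$.

**Two informative words.** Put $\zeta=\sqrt{2\Delta}\le1/2$ and $L=\log(N/\delta)$. Let phoneme $k=\pm1$ emit word $\beta=\pm1$ with probability $(1+\zeta k\beta)/2$. Then $D_\triangle(W_+,W_-)=2\zeta^2$, so the language is regular by (1).

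The KL divergence between $W_+$ and $W_-$, in either order, is $\zeta\log\frac{1+\zeta}{1-\zeta}\le8\Delta$. Any two sample laws thus have divergence at most $16n\epsilon\Delta$. Lemma 4 gives

$$n\ge\frac{L}{96\,\epsilon\Delta}.\tag{5}$$

**Part (a).** Let $\Theta$ be the ball of radius $R$ and put $r=2\zeta/\rho$. Choose $N\ge(R/2r)^d\ge(\rho R/(6\sqrt\Delta))^d\ge2$ points of $\Theta$ at pairwise distance at least $2r$, and index them as $\theta_\sigma$. Define

$$v_i(\theta)=\sum_\sigma\sigma_i\Big(1-\frac{\|\theta-\theta_\sigma\|}r\Big)_+,\qquad P^\theta_{(i,\nu)}(\beta)=\frac{1+\zeta\beta\nu\,v_i(\theta)}2.$$

The other posteriors do not depend on $\theta$. The summands of $v_i$ are nonzero on disjoint open balls, so $|v_i|\le1$ and $v_i$ is $(1/r)$-Lipschitz. The logarithms of the nonzero posterior probabilities are therefore Lipschitz with constant $2\zeta/r=\rho$.

The parameter $\theta_\sigma$ realizes the language above with inventory $z_\sigma$, and every $K$-valued posterior in the model induces one of these inventories. Since $\rho R\ge12\sqrt\Delta$, we have $\log N\ge cd\log(2+\rho R/\sqrt\Delta)$. Now (5) proves (a).

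**Part (b): easy cases.** Take $\mathcal H=\{z_\sigma\}$. By (5), $n\ge cM/\Delta$, so it remains to obtain the second term of $n_2$. Put

$$m=144np,\quad B=\lfloor V/4\rfloor\ge V/8,\quad a=\frac{8m\Delta}B,\quad w=\min(m,B),\quad\alpha=\frac w{4B}.$$

From (5), $\epsilon\le p/2$ and $\Delta\le1/8$, we get $m\ge24L$. If $B<24L$, then $A\le96M$. If $a>1$, then $n\ge cA/\Delta$. In either case, combining with (5) gives $n\ge cA^{3/4}M^{1/4}/\Delta$. We may thus assume $w\ge24L$ and $a\le1$.

**Random word distributions.** The phonemes $\pm1$ use one common word of weight $m$, and $B$ blocks of two words $(j,\beta)$, $\beta=\pm1$. Including the private words, this requires $2B+K-1\le V$ words. Independently, each block $j$ is of one of two types.

- With probability $\alpha$ it is *heavy*. It has weight $1$, and $\beta$ is uniform under both phonemes.
- Otherwise it is *light*. It has weight $a$ and a hidden uniform sign $s_j$, and phoneme $k$ emits $\beta=ks_j$.

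Dividing by the total weight $\Gamma\ge m$ defines $W_\pm$.

Except with probability $e^{-w/12}$, at most $w/2$ blocks are heavy. In that case the light blocks have total weight between $4m\Delta$ and $8m\Delta$, and $\Gamma\le5m/2$. Hence

$$D_{\rm JS}(W_+\|W_-)\ge(\log2)\,\frac{4m\Delta}{5m/2}\ge\Delta,$$

and the language is regular.

**Poisson experiment.** Draw $W_\pm$ as above. Then observe $\mathrm{Poi}(\Gamma)$ independent examples conditioned on the phoneme being $\pm1$. Call the resulting mixture law $\mathbb P_\sigma$.

An ordinary sample of size $n$ contains $\mathrm{Bin}(n,2p)$ such examples, and its other examples have a known law. It can therefore be simulated from the experiment unless the binomial count exceeds the Poisson count. Comparing both counts with $m/2$ bounds this probability by $e^{-m/12}+e^{-m/8}$.

Together with irregularity, the added failure probability is at most $3e^{-2L}\le\delta$. So the learner yields a rule that identifies $\sigma$ with error at most $2\delta$. By Lemma 4, some pair satisfies

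$$D_{\rm KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\ge cL.\tag{6}$$

**Divergence of one block.** The order of the examples is uninformative. By Poisson splitting and the independence of the block types and signs, the data in different blocks are independent under $\mathbb P_\sigma$. The data on the common word are independent of these, and their law does not depend on $\sigma$.

A block yields a count $t$, segments $x_1,\dots,x_t$ and signs $\beta\in\{\pm1\}^t$. Both phonemes give the block equal weight. Its segments are therefore independent draws from $P_X$ conditioned on the phonemes $\pm1$, whatever $\sigma$ is. Relative to counting measure on $t$, this segment law and uniform signs, the block has density $u_t+v_tG_\sigma$, where

$$u_t=\frac{\alpha e^{-1}}{t!},\qquad v_t=\frac{(1-\alpha)e^{-a}a^t}{t!}.$$

Here $G_\sigma=1$ for $t\le1$, and for $t\ge2$,

$$G_\sigma=2^{t-1}\,\mathbf 1\{\beta=\pm(z_\sigma(x_1),\dots,z_\sigma(x_t))\}.$$

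We have $G_\sigma=G_{\sigma'}$ unless some $x_i$ lies where the two assignments disagree. That event has probability at most $t\epsilon/p$. For any fixed segments, the average of $(G_\sigma-G_{\sigma'})^2$ over $\beta$ is at most $2^t$. Bounding KL by $\chi^2$ and summing over blocks gives

$$D_{\rm KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le B\sum_{t\ge2}\frac{v_t^2}{u_t}\,2^t\,\frac{t\epsilon}p\le\frac{eB\epsilon}{\alpha p}\sum_{t\ge2}\frac{t(2a^2)^t}{t!}\le\frac{CB\epsilon a^4}{\alpha p}\le Cn\epsilon\,\frac{(np)^3\Delta^4}{V^2\min(np,V)}.$$

By (4) and (6), either $n^4\Delta^4\ge cMA^3$ or $n^3\Delta^4\ge cMA^2$. Together with (5), this proves (b). □

### A.4 The information quantizer

*Proof of Theorem 4.* **Positivity.** Take a finite net of $\Theta$ of radius $\sqrt\tau/(4\rho)$. For each net point $\theta'$, let $E_{\theta'}=\{x:\sqrt{\phi_{\theta'}(x)}>3\sqrt\tau/4\}$.

Suppose $\mathbb P\{\phi_\theta(X)>\tau\}>0$, and let $\theta'$ be a nearest net point. By (2), $|\sqrt{\phi_\theta}-\sqrt{\phi_{\theta'}}|\le\sqrt\tau/4$ everywhere. So $P_X(E_{\theta'})>0$, and $\phi_\theta>\tau/4$ on $E_{\theta'}$. Thus $\mathbb E\phi_\theta/\tau\ge P_X(E_{\theta'})/4$. There are only finitely many such positive masses, so $\kappa_{\rm IQ}>0$.

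**Likelihood.** Put $L_n=d\log(2+\rho Rn)+\log(K/\delta)$ and

$$\Lambda(\theta)=\sum_i\log\frac{W_{z(x_i)}(y_i)}{P^\theta_{x_i}(y_i)}.$$

Given the segments, $e^{-\Lambda(\theta)/2}$ has mean $\prod_i(1-\phi_\theta(x_i)/2)$. Its unconditional mean is $(1-\mathbb E\phi_\theta/2)^n$. Apply Markov's inequality in both forms at every point of a $1/(\rho n)$-net. Moving to a nearest net point changes $\Lambda$ by at most $1$ and $\phi_\theta$ by at most $3/n$. So with probability at least $1-\delta/2$, for all $\theta$,

$$\max\Big\{\sum_i\phi_\theta(x_i),\ n\,\mathbb E\phi_\theta\Big\}\le\Lambda(\theta)+CL_n.$$

Let $F\ge0$ be the sum of the $n$ quantization divergences at an empirical minimizer. Comparison with $\theta^*$ and the true codebook gives $\Lambda(\hat\theta)+\lambda F\le0$. Therefore

$$\sum_i\phi_{\hat\theta}(x_i)+\lambda F\le CL_n,\qquad\mathbb E\phi_{\hat\theta}\le CL_n/n<\epsilon\tau.\tag{7}$$

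**Codes.** By (1), (7) and the triangle inequality,

$$\sum_iH^2(W_{z(x_i)},Q_{\hat z(x_i)})\le C(1+1/\lambda)L_n.$$

Except with probability $Ke^{-np/8}\le\delta/2$, each phoneme has at least $np/2$ examples. Since $\epsilon\le p$, each phoneme $k$ then has an example whose code $\pi(k)$ satisfies $H^2(W_k,Q_{\pi(k)})\le\tau$. As $2\sqrt\tau<\sqrt\Delta$, the map $\pi$ is injective, and hence a permutation.

**New segments.** Let $z(x)=k$ and $\phi_{\hat\theta}(x)\le\tau$. Assumption 3, applied at $x$ and at the example just chosen, gives $P^{\hat\theta}_x\le e^{C_u-C_l}Q_{\pi(k)}$. By (1),

$$D_{\rm KL}(P_x^{\hat\theta}\|Q_{\pi(k)})\le4b\tau=\tfrac{4}{25}\Delta.$$

For $j\ne k$, on the other hand,

$$D_{\rm KL}(P_x^{\hat\theta}\|Q_{\pi(j)})\ge(\sqrt\Delta-2\sqrt\tau)^2\ge\tfrac9{25}\Delta.$$

Hence $\hat z(x)=\pi(k)$. By (7),

$$P_{\rm TER}(\hat z)\le\mathbb P\{\phi_{\hat\theta}(X)>\tau\}\le\mathbb E\phi_{\hat\theta}/\tau<\epsilon.$$

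If $\epsilon\le\kappa_{\rm IQ}$, the definition of $\kappa_{\rm IQ}$ forces $\mathbb P\{\phi_{\hat\theta}(X)>\tau\}=0$. □

*Proof of Proposition 1.* Let $X$ consist of two independent bits with means $1/3$ and $1/2$. Let $z$ read the first bit and $h$ the second, and take $\mathcal H=\{z,h\}$. Then $P_{\rm TER}(h)=1/2$. Let the two word distributions be uniform on disjoint halves of the vocabulary.

For every posterior in the model, the quantization loss can be made zero. After optimizing the $Q_k$, IQ therefore chooses the $g\in\mathcal H$ with the larger empirical mutual information $\hat I(g(X);Y)$.

We have $\hat I(z(X);Y)\le\widehat{\rm Ent}(z(X))$. This empirical entropy converges in probability to the entropy of a bit of mean $1/3$, which is below $\log2$.

Let $F'$ be the fraction of examples whose word occurs more than once, so that $\mathbb EF'\le2n/V\to0$. Words seen once contribute no empirical conditional entropy. Hence

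$$\hat I(h(X);Y)\ge\widehat{\rm Ent}(h(X))-F'\log2\ \longrightarrow\ \log2$$

in probability. With probability tending to one, IQ chooses $h$ with two distinct codes, and so returns $h$. The claim for MPQ is Theorem 2 with $\epsilon=\kappa=1/3$. □
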